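# A Group-Size Barrier for Baseline-Induced Spectral Concentration in a Quadratic Model of LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wang, Dong and Lei proved, in a quadratic multi-index model, that subtracting a group-mean baseline can make the effective rank of a LoRA increment fall at learning rates where it would otherwise rise. Their groups are Gaussian pairs with a negative correlation, whereas GRPO samples larger groups independently given the prompt. We determine how far this contrast extends, for any group size $K$ and every smooth baseline rule of positive slope. We keep their regime: Gaussian groups with blockwise correlations, SGD, a small task shift, and $O(q)$ updates, with rank $r$ and $q\gg r^2$ nuisance coordinates.

With their independent nuisance coordinates, and either their scaling or equal update norms, the contrast is confined to a range of learning rates of ratio at most $K/(K-1)$. This bound is sharp. For conditionally independent groups the contrast occurs at no rate, and the opposite contrast occurs instead.

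Sharing nuisance coordinates within conditionally independent groups restores it. However, if a linear baseline also speeds up rotation at small rates and lowers the risk-optimal rate, the ratio is at most $(1+\frac3{K-1})(1+\frac1v)$, where $v>1$ measures the spread of the pretrained spectrum. This is tight apart from the coefficient 3. The underlying one-step laws also show that a startup of order $r\sqrt q$ is necessary and sufficient for the effective-rank trends.

## 1 Introduction

Language models are commonly post-trained by supervised fine-tuning (SFT) and reinforcement learning (RL), often through a low-rank increment $\Delta W_t=B_tA_t$ [2]. Liu, Wang, Dong and Lei [1] observed that the two stages shape this increment differently. Across a tenfold range of learning rates, SFT raises its effective rank while GRPO [3] lowers it. They attribute the difference to the group-mean baseline. In a solvable model, they prove that the baseline can concentrate the spectrum, speed up subspace rotation, and favor a lower learning rate.

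That model uses two responses per group, negatively correlated along the newly useful directions. Responses drawn independently for a common prompt cannot be negatively correlated. Practical implementations also use larger groups and nonlinear advantages. This raises a question about the reach of the explanation:

> *Over how wide a range of learning rates can a baseline reverse the trend of the effective rank, and does any such range remain when groups are sampled as in GRPO?*

### 1.1 Our Contributions

All results concern the model of [1], extended as in Section 2, with a small task shift and $O(q)$ SGD updates.

**Group size limits the contrast, and independent sampling reverses it (Theorem A.3).** Suppose that nuisance coordinates are independent within a group, as in [1]. We find the exact supremum of the range over all smooth baseline rules, under three standard normalizations. It never exceeds a factor $K/(K-1)$. For conditionally independent groups the range is empty.

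**Shared nuisance restores the contrast, but conflicts with the other two (Theorem A.4).** For conditionally independent groups with correlated nuisance coordinates, the range at equal update norms can grow like $\sqrt K$. Requiring faster small-rate rotation and a lower risk-optimal rate bounds it by a constant, for every rescaling of the linear and GRPO rules.

**One-step laws cover nonlinear advantages (Theorem A.1).** We compute the expected changes in effective rank and risk, and the small-rate rotation, for any smooth rule on a fixed training set. The $\widetilde O(r\sqrt q)$ startup in the effective-rank theorem of [1] becomes a sharp $\Theta(r\sqrt q)$.

### 1.2 Related Work

**Dynamics of LoRA.** The closest work is [1], which treats two linear rules at $K=2$ and assumes a condition on the correlations that orders their transition rates. We show that this ordering fails for all our baseline rules when its groups are made conditionally independent. We use its random-matrix limits at initialization. We also borrow its first-order response, its normalized Gram matrix, its splitting of interactions into same-group and cross-group parts, and its projector identity. Other solvable models of LoRA address single-index fine-tuning [4] and attention [5].

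**Group baselines.** It is well known that the group-mean advantage is $(K-1)/K$ times the leave-one-out advantage [6, 7]. Mishra et al. [8] relate zero-sum advantages to the low rank of stacked per-response gradients, which is a different object from the accumulated increment. Our comparison of nonlinear and linear rules uses the classical combination of Stein's lemma with Cauchy–Schwarz. Our treatment of repeated samples uses the leave-one-out method, as in [9].

## 2 Theoretical Analysis of the Barrier

**Model and grouped data.** The input has pretrained, newly useful, and nuisance coordinates. Within a group of $K$ Gaussian inputs, these blocks have correlations $\rho_a,\rho_o,\rho_n$. A rule $\psi$ converts the $K$ residuals into gradient weights. The *raw* rule is the identity. A *baseline rule* has weights that sum to zero or ignore a common shift of the residuals, and has positive average slope. The setting of [1] is $K=2$, $\rho_o<0=\rho_n$.

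Each of these rules has a transition rate. After startup, the effective rank falls below that rate and rises above it. Let $\mathcal W$ be the transition rate of a baseline rule divided by that of the raw rule. The contrast of [1] occupies a range of ratio $\mathcal W$ when $\mathcal W>1$.

**Theorem 1 (Informal main theorem).** For smooth baseline rules in this model:

1. **Independent nuisance.** Under the scaling of [1], leave-one-out scaling, or equal update norms, $\mathcal W<K/(K-1)$. If the group is conditionally independent, then $\mathcal W<1$.
2. **Shared nuisance.** Suppose the group is conditionally independent. If a linear baseline of any scale rotates at least as fast as the raw rule at small rates and has no larger risk-optimal rate, then $\mathcal W\le\frac{K+2}{K-1}(1+\frac1v)<8$.
3. **Startup.** At every fixed rescaled rate, the expected effective rank rises from update $r^{2+\epsilon}$ until an update of order $r\sqrt q$.

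Appendix A gives the formal statements and Appendix B the proofs.

**Mechanisms.** The transition rate is proportional to the squared response in the task channels, divided by the noise level and by the response in the nuisance channel. Every baseline rule multiplies a channel of within-group correlation $c$ by a common multiple of $1-c$. Nonlinearity only adds noise. If the task channels are positively correlated and the nuisance channel is not, the baseline weakens fitting more than it weakens the feedback that spreads the spectrum. Negative correlation has the opposite effect, but it cannot go below $-1/(K-1)$.

**Relation to the experiments.** The tenfold range observed in [1] exceeds both bounds. Those experiments use Adam and language models, so there is no contradiction. The comparison shows that larger groups and rescaling do not suffice for this model to reproduce them.

## 3 Conclusion

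In the model of [1], baseline-induced concentration depends on negative correlation, and its range closes as the group grows. Shared nuisance coordinates can replace negative correlation, but for the linear and GRPO rules all three contrasts then coexist only over a bounded range. Our results do not cover adaptive preconditioning, correlations that vary within a block, nonsmooth advantages, or more than $O(q)$ updates.

## A Complete Theoretical Results

### A.1 Setting

**Model and task.** For $x\in\mathbb R^{k+p+q}$, put $\Phi(x)=(xx^\top-I)/\sqrt2$ and $f_W(x)=\langle WW^\top,\Phi(x)\rangle$. The student is $W_t=W_0+B_tA_t$. Here $B_0=0$, and $A_0\in\mathbb R^{r\times d_i}$ has independent $N(0,1/d_i)$ entries.

Let $W_0=U_0\Sigma_0V_0^\top$ have rank $k$, and let $U_\perp$ have $p$ orthonormal columns orthogonal to $U_0$. Write $P_a,P_o,P_n$ for the projections onto these two ranges and onto the remaining $q$ nuisance coordinates. The teacher is
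$$W_\star=U_0\Sigma_0+\delta Z,\qquad Z=\sigma_ak^{-1/2}U_0\Xi_a+\sigma_op^{-1/2}U_\perp\Xi_o,$$
where $\sigma_a,\sigma_o>0$ and $\Xi_a,\Xi_o$ have independent, centered, unit-variance, uniformly sub-Gaussian entries. Set $E=U_0\Sigma_0Z^\top+Z\Sigma_0U_0^\top$ and $\sigma=\|E\|_F$.

**Fixed grouped data.** The training set has $n$ independent Gaussian groups $(x_1,\dots,x_K)$, with $K\ge2$ fixed. Data, task and initialization are independent. Each $x_\alpha$ is $N(0,I)$, and for $\alpha\ne\beta$,
$$\mathbb Ex_\alpha x_\beta^\top=R:=\rho_aP_a+\rho_oP_o+\rho_nP_n,\qquad 0<\rho_a<1.$$
Such a law exists exactly when $\rho_o,\rho_n\in[-\frac1{K-1},1]$.

A group is *conditionally independent* if its members are i.i.d. given some prompt variable. This is equivalent to $\rho_o,\rho_n\ge0$. In one direction, $R=\operatorname{Cov}(\mathbb E[x_1\mid\text{prompt}])\succeq0$. In the other, take $x_\alpha=R^{1/2}g_0+(I-R)^{1/2}g_\alpha$ with independent standard Gaussians.

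**Training rules.** A rule is a nonzero $C^2$ map $\psi:\mathbb R^K\to\mathbb R^K$ with bounded first and second derivatives. Each update draws a stored group uniformly with replacement. With $\varepsilon_\alpha=f_W(x_\alpha)-f_{W_\star}(x_\alpha)$, it sets
$$(B,A)\leftarrow(B,A)+\frac\eta K\sum_\alpha\delta\sigma\,\psi_\alpha\Big(-\frac{\varepsilon}{\delta\sigma}\Big)\nabla_{(B,A)}f_W(x_\alpha).$$
Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$. The raw rule, indexed by $R$, is $\psi(y)=y$. The linear baselines are the positive multiples of $\Pi y$, and [1] uses $\Pi y$. The GRPO rules are the positive multiples of $\Pi y/(|\Pi y|^2/K+\epsilon_0)^{1/2}$, with $\epsilon_0>0$ fixed.

**Observables.** The effective rank $\operatorname{erank}$ is the exponential of the entropy of the normalized squared singular values. The rotation is $\operatorname{rot}_t=1-r^{-1}\operatorname{tr}(P_tP_{t+1})$, where $P_t$ projects onto the column space of $\Delta W_t$. The rescaled risk is
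$$\mathcal R_t=\min\{\tfrac12\delta^{-2}\|W_tW_t^\top-W_\star W_\star^\top\|_F^2,\ r^2\}.$$
The cap is active only with superpolynomially small probability in our window. Expectations in the theorems average over all randomness.

### A.2 Assumptions and coefficients

**Assumption 1 (Dimensions).** As $r\to\infty$, $k/r\to\gamma_k>1$, $d_i/r\to\gamma_d>\gamma_k$, $p\asymp r$, $q=\lceil r^{a_q}\rceil$ with $a_q>2$, and $n\asymp qr$.

**Assumption 2 (Spectrum).** The eigenvalues of $M_a=(r/d_i)\Sigma_0^2$ lie in a fixed compact subset of $(0,\infty)$. Their empirical law converges to a nonconstant law with moments $\mu_1,\mu_2$.

Both assumptions hold throughout. Put
$$v=\mu_2/\mu_1^2>1,\qquad f=\frac{\sigma_a^2}{\sigma_a^2+\sigma_o^2},\qquad\tau=2\gamma_d(\sigma_a^2+\sigma_o^2).$$
Let $U=W_0A_0^\top=QS^{1/2}$ be the polar decomposition. Define $T=S^{1/2}A_0A_0^\top S^{1/2}$, $M_Q=Q^\top U_0M_aU_0^\top Q$, and
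$$\mathcal C_T(Y)=\frac{\operatorname{tr}(YT\log T)}{\operatorname{tr}T}-\frac{\operatorname{tr}(T\log T)\operatorname{tr}(YT)}{(\operatorname{tr}T)^2}.$$
The following facts, which do not involve training, are the only results of [1] that we use.

**Fact 1 ([1, Appendices C.3–C.4]).** Outside an event of superpolynomially small probability, $\|Z\|\le C$ and the spectra of $S$ and $A_0A_0^\top$ lie in a fixed compact subset of $(0,\infty)$. There are constants $h\ge1$, $e_H>0$ and $0<\omega_1<\omega_2$ such that, in probability,
$$\tfrac1r\big(\operatorname{tr}S,\ \operatorname{tr}S^2,\ \operatorname{tr}SM_Q,\ \operatorname{tr}M_Q\big)\to\big(\gamma_k\mu_1,\ \gamma_k\mu_1^2(v+\gamma_k),\ \gamma_k\mu_1^2v,\ \mu_1h\big),$$
$$\big(\tfrac1r\operatorname{erank}T^{1/2},\ \mathcal C_T(M_Q),\ \mathcal C_T(S)\big)\to(e_H,\omega_1,\omega_2).$$
For $M$ of bounded norm depending only on $A_0$, up to $o_P(r)$,
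$$\operatorname{tr}(MQ^\top EP_aEQ)=\tfrac{\tau f}2\operatorname{tr}M(M_Q+\mu_1I),\qquad\operatorname{tr}(MQ^\top EP_oEQ)=\tfrac{\tau(1-f)}2\operatorname{tr}MM_Q.$$

**Group coefficients.** For $\bullet\in\{a,o,n\}$, set
$$c_\bullet=\rho_a\rho_\bullet,\qquad b_\bullet=1-c_\bullet,\qquad C_\bullet=b_\bullet I+c_\bullet\mathbf 1\mathbf 1^\top\succ0.$$
A bar denotes the task average, so $\bar c=fc_a+(1-f)c_o$ and $\overline{b^2}=fb_a^2+(1-f)b_o^2$. With $\xi\sim N(0,\bar C)$, define
$$J=\mathbb E\nabla\psi(\xi),\qquad\vartheta_\bullet=\tfrac1K\operatorname{tr}(JC_\bullet),\qquad\nu=\tfrac1K\mathbb E\psi(\xi)^\top C_n\psi(\xi),\qquad\Lambda=\frac{h\overline{\vartheta^2}+f\vartheta_a^2}{\nu}.$$
The mean squared norm of the initial update is asymptotically proportional to $\nu$ (Lemma B.2).

### A.3 Main theorems

**Theorem A.1 (One-step laws).** Fix a rule and $u,\epsilon,C_0>0$. Let $\eta=(1+o(1))Ku/(2\gamma_k\mu_1qr)$ and $0<\delta\le q^{-3}$. The following hold uniformly for $r^{2+\epsilon}\le t\le C_0q$.

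1. **Effective rank.** For some positive $\kappa_r\asymp1$ independent of $t$,
$$\tfrac1r\mathbb E[\operatorname{erank}\Delta W_{t+1}-\operatorname{erank}\Delta W_t]=2e_H\eta\Big(\vartheta_n\omega_2-\frac{\overline{\vartheta^2}\,\omega_1}{u\nu}\Big)+\frac{\kappa_rr}{t^2}+o\Big(\eta+\frac r{t^2}\Big).$$
2. **Rotation.** If $u\le1$ and $t\ge r^{1+\epsilon}\sqrt q$, then for large $r$, with $C$ independent of $u$,
$$\Big|\mathbb E\operatorname{rot}_t-\frac1{t+1}+\frac1n+\frac{K\Lambda}{\gamma_kqr}\Big|\le\frac{Cu}{qr}.$$
3. **Risk.**
$$\mathbb E[\mathcal R_{t+1}-\mathcal R_t]=\tau\gamma_k\mu_1^2\,r\eta\,\{u\nu(v+\gamma_k)-2(v\bar\vartheta+f\vartheta_a)+o(1)\}.$$

The ranges of $t$ and $\delta$ in part 1 contain those of the effective-rank theorem of [1]. When all $\vartheta_\bullet>0$, the transition rate and the risk-optimal rate are
$$u^{\rm rk}=\frac{\omega_1}{\omega_2}\,\frac{\overline{\vartheta^2}}{\vartheta_n\nu},\qquad u^{\rm opt}=\frac{v\bar\vartheta+f\vartheta_a}{(v+\gamma_k)\nu}.$$
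The two leading terms of part 1 are comparable at $t\asymp r\sqrt q$, which gives the following.

**Corollary A.2 (Sharp startup).** For every rule and fixed $u$, there is $c>0$ such that, for large $r$, the expected effective rank rises at every update in $[r^{2+\epsilon},cr\sqrt q]$. If all $\vartheta_\bullet>0$ and $u\ne u^{\rm rk}$, its increment has the sign of $u-u^{\rm rk}$ throughout $[Cr\sqrt q,C_0q]$ for some $C$.

A *baseline rule* satisfies $\mathbf 1^\top\psi\equiv0$ or is invariant under shifts along $\mathbf 1$, and has slope $j:=\operatorname{tr}J/K>0$. Put $\mathcal W=u^{\rm rk}/u_R^{\rm rk}$ and $\pi_K=(K-1)/K$. Multiplying $\psi$ by a constant amounts to changing its learning rate, so a comparison of ranks alone needs a normalization.

**Theorem A.3 (Group-size barrier).** Let $\rho_n=0$. The supremum of $\mathcal W$ over baseline rules and over $(f,\rho_a,\rho_o)$ is as follows.

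| Normalization | All groups | Conditionally independent groups |
|---|---|---|
| Group-mean slope $j=\pi_K$, as in [1] | $K/(K-1)$ | $1$ |
| Equal update norm, $\nu=\nu_R$ | $K/(K-1)$ | $\sqrt{(K-1)/K}$ |
| Leave-one-out slope $j=1$ | $1$ | $(K-1)/K$ |

Linear baselines approach each supremum, and no rule attains it. In particular, for conditionally independent groups there is no $u$ at which, after startup, the raw rule raises the effective rank and the baseline lowers it. The opposite happens on the nonempty interval $(u^{\rm rk},u_R^{\rm rk})$.

The last theorem needs no normalization. By Theorem A.1, a rule that rotates at least as fast as the raw rule at arbitrarily small $u$ has $\Lambda\le\Lambda_R$. Conversely, $\Lambda<\Lambda_R$ gives faster rotation at all small $u$. Define the efficiency of a baseline rule by
$$\chi^2=\frac{j^2\,\bar b\,b_n}{\pi_K\,\nu}.$$

**Theorem A.4 (Shared nuisance).** Let the groups be conditionally independent, with any $\rho_n\ge0$.

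1. If $\rho_a=\rho_o=\rho_n=\rho$, the linear baseline with $\nu=\nu_R$ has $\mathcal W^2=\pi_K(1+(K-1)\rho^4)$.
2. Every baseline rule with $\Lambda\le\Lambda_R$ and $u^{\rm opt}\le u_R^{\rm opt}$ satisfies
$$\mathcal W\le\chi^{-2}\Big(1+\frac3{K-1}\Big)\Big(1+\frac1v\Big).$$
Here $\chi=1$ for linear baselines, and $\chi^{-2}\le K/(K-1)$ for GRPO rules.
3. For suitable $f$ and correlations, linear baselines satisfy both hypotheses of part 2 strictly, with $\mathcal W$ arbitrarily close to $(1+\frac1{h(K-1)})(1+\frac1v)$.

## B Complete Proofs

### B.1 Proof architecture

Theorems A.3 and A.4 are inequalities between the coefficients of Theorem A.1, and we prove them first. Sections B.2–B.4 provide moment and trajectory estimates. Section B.5 proves Theorem A.1, and Section B.6 lists the standard tools.

**Lemma B.1 (Coefficients of baseline rules).** A baseline rule has $\vartheta_\bullet=jb_\bullet$ and $\chi\le1$. Linear baselines have $\chi=1$, and GRPO rules have $\chi^2\ge\pi_K$.

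*Proof.* Either defining property gives $\mathbf 1^\top J\mathbf 1=0$, so $\vartheta_\bullet=jb_\bullet$. Stein's lemma gives $\mathbb E\psi(\xi)\xi^\top=J\bar C$. Hence
$$\mathbb E\langle\psi,\Pi\xi\rangle=Kj\bar b,\qquad\mathbb E|\Pi\xi|^2=(K-1)\bar b.$$
Since $C_n\succeq b_n\Pi$, Cauchy–Schwarz yields $\nu\ge b_n\mathbb E|\Pi\psi|^2/K\ge j^2\bar bb_n/\pi_K$. Equality holds for linear baselines.

For GRPO, put $\varrho=|\Pi\xi|$ and $g=|\psi(\xi)|$, so that $\chi^2=(\mathbb E\varrho g)^2/(\mathbb E\varrho^2\,\mathbb Eg^2)$. As functions of $\varrho$, $g$ increases and $g/\varrho$ decreases. Chebyshev's association inequality, under the $\varrho$-biased law and then the original law, gives
$$\mathbb Eg^2\le\frac{\mathbb E[\varrho g]\,\mathbb Eg}{\mathbb E\varrho}\le\frac{(\mathbb E\varrho g)^2}{(\mathbb E\varrho)^2}.$$
Thus $\chi^2\ge m_{K-1}^2/(K-1)$, where $m_d=\mathbb E|N(0,I_d)|$. Finally, $m_{K-1}m_K=K-1$ and $m_K\le\sqrt K$. ∎

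The raw rule has $\vartheta_\bullet=1$ and $\nu_R=1+(K-1)\bar cc_n$. With $x=\overline{b^2}/(\bar bb_n)$, substitution gives
$$\mathcal W=\frac{j\overline{b^2}\nu_R}{b_n\nu}=x\,\frac{v+f}{v+fb_a/\bar b}\,\frac{u^{\rm opt}}{u_R^{\rm opt}},\qquad\frac\Lambda{\Lambda_R}=\chi^2\pi_K\,x\nu_R\,\frac{h+fb_a^2/\overline{b^2}}{h+f}.\tag{1}$$

*Proof of Theorem A.3.* Here $b_n=\nu_R=1$. In the three rows, $\mathcal W$ equals
$$\chi^2\,\overline{b^2}/\bar b,\qquad\chi\sqrt{\pi_K}\;\overline{b^2}/\sqrt{\bar b},\qquad\chi^2\pi_K\,\overline{b^2}/\bar b,$$
respectively. Let $b^*=1/\pi_K$ in general and $b^*=1$ for conditionally independent groups. Then $0<b_a<b^*$ and $0<b_o\le b^*$, so $\overline{b^2}<b^*\bar b$ and $\bar b<b^*$. This gives all six strict bounds. To approach them, take a linear baseline, set $\rho_o=-1/(K-1)$ or $\rho_o=0$, and let $f\to0$ and $\rho_a\to1$. The last assertions follow from Corollary A.2. ∎

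*Proof of Theorem A.4.* In part 1, all $b_\bullet$ equal $b=1-\rho^2$. Thus $\mathcal W=jb$ and $j^2b^2=\pi_K\nu_R$, as claimed.

For part 2, put $P=1+(K-1)\bar c\ge1$ and $x_0=1+3/(K-1)$. All $b_\bullet\le1$, so $xb_n\le1$. Hence $xc_n\ge x-1$ and
$$x\nu_R\ge xP-(P-1).$$
Since $h\ge1$, $\overline{b^2}\le1$ and $f(1-b_a^2)\le2fc_a\le2\bar c$, the hypothesis $\Lambda\le\Lambda_R$ gives
$$\chi^2x\nu_R\le\frac{1+2\bar c}{\pi_K}=1+\frac{1+2K\bar c}{K-1}\le x_0P-(P-1).$$
The last step uses $1+2K\bar c\le3P$. As $\chi\le1$, the two displays imply $x\le\chi^{-2}x_0$. Now apply the first identity in (1).

For part 3, take $\rho_o=0$ and $(1-\rho_n)^{-1}=x_1:=1+\frac1{h(K-1)}$, and let $\rho_a\to1$. In the limit $b_a=0$, $x=x_1$, and $x\nu_R\le1+K(x_1-1)$. Therefore $\Lambda/\Lambda_R\le(\pi_Kh+1)/(h+f)$, which is less than 1 for $f$ near 1. Rescaling $\psi$ leaves $\Lambda$ unchanged and can put $u^{\rm opt}/u_R^{\rm opt}$ just below 1. Let $f\to1$ in (1). ∎

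**Conventions.** The norms $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ are operator, Frobenius and nuclear. The superscripts sig and nuis denote left multiplication by $P_a+P_o$ and by $P_n$. Write $Y\prec\zeta$ if $\mathbb P(|Y|>r^{\epsilon'}\zeta)\le r^{-D}$ for all fixed $\epsilon',D>0$ and large $r$. This relation survives polynomially many union bounds. The exponent $c>0$ may change between lines. Constants may depend on $u$ unless stated otherwise.

Intersect the event of Fact 1 with a Hanson–Wright event on which, uniformly,
$$\operatorname{tr}S/r\to\gamma_k\mu_1,\qquad\sigma^2/\operatorname{tr}S\to\tau,\qquad\|P_aEP_a\|_F^2/\sigma^2\to f.$$
The complement has superpolynomially small probability and the observables are at most $r^2$, so it is negligible. We condition on $(A_0,Z)$ in this event until the final limits.

Fix $t$ in the window of Theorem A.1, and put
$$s=t\eta\asymp t/n\lesssim1/r,\qquad\mathsf e=\sqrt{rs}+r/\sqrt t\lesssim1.$$
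Then $\mathsf e^2/(rt)\asymp\eta+r/t^2$, which is the precision required in part 1.

### B.2 First-order response and forcing moments

For one group, let $a_\alpha=U^\top x_\alpha$, $z_\alpha=P_nx_\alpha$, and
$$X_\alpha=\sqrt2(x_\alpha a_\alpha^\top-U),\qquad y_\alpha=\langle E,\Phi(x_\alpha)\rangle.$$
For a matrix $L$, write $\langle X,L\rangle=(\langle X_\alpha,L\rangle)_\alpha$, and define
$$w(L)=\sigma\psi\Big(\frac{y-\langle X,L\rangle}\sigma\Big),\qquad D(L)=\frac1K\sum_\alpha w_\alpha(L)X_\alpha,\qquad V(L)=\eta D(L)^\top D(L).$$
A superscript $i$ refers to stored group $i$. If $I_\ell$ is the index drawn at step $\ell$, write $w_\ell=w^{I_\ell}(L_\ell)$, and similarly $D_\ell$ and $V_\ell$. The first-order response is
$$L_0=0,\qquad L_{\ell+1}=L_\ell+\eta D_\ell.$$

In this subsection $\mathbb E$ averages over a fresh group. Put
$$\bar G=\mathbb ED(0),\quad\Gamma^{(0)}=\mathbb EV(0),\quad\mathsf m=\mathbb Ew(0)^\top C_nw(0),\quad\varpi_M=2\eta q\operatorname{tr}(MS)/K^2.$$

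**Lemma B.2 (Forcing moments).** We have $\bar G^{\rm nuis}=0$ and $\mathsf m=(1+o(1))K\nu\sigma^2$. In operator norm,
$$\bar G=2(\vartheta_aP_a+\vartheta_oP_o)EU+o(1),\qquad\Gamma^{(0)}=\tau u\nu S+o(1).$$
For deterministic $L$ and symmetric $M$,
$$\|\mathbb ED(L)-\bar G\|_F\le C\|L\|_F,\tag2$$
$$\begin{aligned}\langle\mathbb ED(L)-\bar G,LM\rangle={}&-2(\vartheta_n+o(1))\operatorname{tr}(ML^\top LS)\\&+O\big(\|M\|\|L\|_F(\|L\|_F^2/\sqrt r+\|L^{\rm sig}\|_F+\|L\|)\big),\end{aligned}\tag3$$
$$|\operatorname{tr}M(\mathbb EV(L)-\Gamma^{(0)})|\le C(|\varpi_M|+\eta q\|M\|_F)(\sqrt r\|L^{\rm sig}\|_F+\|L\|_F^2),\tag4$$
$$\operatorname{tr}(M\Gamma^{(0)})=\varpi_M\mathsf m+O(\|M\|_F).\tag5$$
The constant in (4) does not depend on $u$.

*Proof.* *Gaussian estimates.* Hanson–Wright gives $\|\langle X_\alpha,L\rangle\|_{L^p}\le C_p\|L\|_F$ and bounded moments for $y/\sigma$. Every linear combination of the entries of $y/\sigma$ is a centered Gaussian quadratic form whose coefficient has operator norm $O(r^{-1/2})$. Their covariance tends to $\bar C$. Diagonalization and Lyapunov's theorem give $y/\sigma\Rightarrow\xi$, with convergence of the expectations defining $J$ and $\nu$.

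Let $\rho^n_{\alpha\beta}$ be 1 for $\alpha=\beta$ and $\rho_n$ otherwise. We have
$$\tfrac12\langle X_\alpha M,X_\beta\rangle=(x_\alpha^\top x_\beta)a_\alpha^\top Ma_\beta-a_\alpha^\top Ma_\alpha-a_\beta^\top Ma_\beta+\operatorname{tr}MS.$$
Since $x_\alpha^\top x_\beta=q\rho^n_{\alpha\beta}+O_{L^p}(\sqrt q)$,
$$\begin{aligned}\langle X_\alpha M,X_\beta\rangle&=2q\rho^n_{\alpha\beta}\,a_\alpha^\top Ma_\beta+O_{L^p}(\sqrt{qr}\|M\|_F)\\&=2q(C_n)_{\alpha\beta}\operatorname{tr}MS+O_{L^p}(q\|M\|_F).\end{aligned}\tag6$$
This proves (5).

*Initial moments.* Take $M=ee^\top$ in the first line of (6), with $e$ a unit vector. Deleting the component along $Ue$ from every $x_\alpha$ changes $y/\sigma$ by $O_{L^p}(r^{-1/2})$. It also makes $y/\sigma$ independent of those components, because $R$ is scalar on the pretrained block. The expectation therefore factors, uniformly in $e$, which gives the formula for $\Gamma^{(0)}$.

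Let $R_{\alpha\beta}=\mathbb Ex_\alpha x_\beta^\top$. Two Gaussian integrations by parts give
$$\bar G=\frac2K\sum_{\alpha,\beta}\mathbb E[\partial_\beta\psi_\alpha(y/\sigma)]\,R_{\alpha\beta}ER_{\alpha\beta}U+O(1/\sigma)$$
in operator norm. The remainder comes from the matrices $\sigma^{-1}\mathbb E[\partial_\beta\partial_\gamma\psi_\alpha\,Ex_\beta x_\gamma^\top E]$. Also $R_{\alpha\beta}ER_{\alpha\beta}U=((C_a)_{\alpha\beta}P_a+(C_o)_{\alpha\beta}P_o)EU$. The nuisance rows of $\bar G$ vanish by the symmetry $z\mapsto-z$.

*Dependence on $L$.* Lipschitz continuity and Cauchy–Schwarz give (2). For (3), expand
$$w(L)-w(0)=-\nabla\psi(y/\sigma)\langle X,L\rangle+O(|\langle X,L\rangle|^2/\sigma).$$
The remainder gives the first error in (3), and replacing $L$ by $L^{\rm nuis}$ gives the second. With $N=(L^{\rm nuis})^\top L^{\rm nuis}$, integration over $z$ gives
$$\mathbb E_z\langle X_\beta,L^{\rm nuis}\rangle\langle X_\alpha,L^{\rm nuis}M\rangle=2\rho^n_{\alpha\beta}a_\beta^\top NMa_\alpha=2(C_n)_{\alpha\beta}\operatorname{tr}(MNS)+O_{L^2}(\|NM\|_F).$$
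This proves (3).

For (4), the same expansion writes $w_\alpha(L)w_\beta(L)-w_\alpha(0)w_\beta(0)$ as a term linear in $L$ plus $O((1+|y|/\sigma)|\langle X,L\rangle|^2)$. The contribution of $L^{\rm nuis}$ to the linear term is odd in $z$, while $\langle X_\alpha M,X_\beta\rangle$ is even, so it averages to zero. Hölder's inequality and (6) bound the rest. ∎

Define $\Gamma^{(1)}=\bar G^\top\bar G-2\vartheta_n\tau u\nu S^2$, which has bounded norm. By Fact 1, for bounded $M$ depending only on $A_0$,
$$\operatorname{tr}(MS^{-1/2}\Gamma^{(1)}S^{-1/2})=2\tau\operatorname{tr}M\big(\overline{\vartheta^2}M_Q+f\vartheta_a^2\mu_1I-u\nu\vartheta_nS\big)+o_P(r).\tag7$$

### B.3 Training-set bounds and coupling to SGD

Let $\mathcal S_\ell=\{I_0,\dots,I_{\ell-1}\}$. These sets are independent of the data. Let $\mathsf A$ and $\mathsf Z$ have columns $a_\alpha^i$ and $z_\alpha^i$ for $i\in\mathcal S_{t+1}$. The Gaussian norm bound gives $\|\mathsf A\|\prec\sqrt t$ and $\|\mathsf Z\|\prec\sqrt q$. On the same index set, let $\mathsf K_M=(\langle X^i_\alpha M,X^{i'}_\beta\rangle)$.

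**Lemma B.3 (Feature kernel).** For deterministic symmetric $M$ of bounded norm,
$$\|\mathsf K_M-2q\operatorname{tr}(MS)\,I\otimes C_n\|\prec q\sqrt r.\tag8$$
If possibly data-dependent coefficients satisfy $\max_i|g^i|\prec\sqrt r$, then $L=\eta\sum_{i\in\mathcal S_{t+1}}\sum_\alpha g^i_\alpha X^i_\alpha$ satisfies
$$\|L\|_F\prec\sqrt{rs},\qquad\|L^{\rm sig}\|_F\prec\sqrt r\,s,\qquad\|L\|\prec\sqrt s.\tag9$$

*Proof.* The signal features have bounded covariance operator and squared norm $\prec r^2$. Matrix Bernstein, applied group by group after truncation, shows that their Gram matrix has norm $\prec t+r^2\lesssim t$. The same bound follows for the signal part of $\mathsf K_M$.

The nuisance part is $2\sum_{l\le q}\mathsf Z_l\mathsf H\mathsf Z_l$. Here $\mathsf H=\mathsf A^\top M\mathsf A$, and $\mathsf Z_l$ is the diagonal matrix of $l$th nuisance coordinates. Given $\mathsf A$, the summands are independent. Their mean is block diagonal, with entries $(C_n)_{\alpha\beta}\operatorname{tr}MS+O_\prec(\sqrt r)$.

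Truncate at $\|\mathsf Z_l\|\le\log r$, at superpolynomially small cost. Each summand then has norm $\prec t$. Its second moment is at most $(\log r)^2\,\mathbb E[\mathsf Z_l\mathsf H^2\mathsf Z_l\mid\mathsf A]$. The last expectation is block diagonal, with entries at most $C\|\mathsf A\|^2\max\|a_\alpha^i\|^2\prec tr$. Matrix Bernstein bounds the deviation by $O_\prec(\sqrt{qtr}+t)$, proving (8).

The first two bounds in (9) follow from the Gram bounds and $\|g\|_2\prec\sqrt{tr}$. For the third, use $L^{\rm nuis}=\sqrt2\eta\,\mathsf Z\operatorname{diag}(g)\mathsf A^\top$ and $\sqrt r\,s\lesssim\sqrt s$. ∎

**Lemma B.4 (Response bounds and coupling).** For $\ell\le t+1$ and $i\le n$, the matrix $L_\ell$ satisfies (9), and
$$|w^i(L_\ell)|\prec\sqrt r,\qquad\|L_\ell^\top D^i(L_\ell)\|_F\prec r,$$
$$\|B_\ell/\delta-L_\ell\|_F\prec q^{-3/2}r^{-1/2},\qquad\|A_\ell-A_0\|_F\prec\delta.$$

*Proof.* *Stability.* Some group is drawn at least $m$ times with probability at most $n((t+1)/n)^m\le n(C/r)^m$. For any prescribed polynomial confidence we may thus assume that visit counts are bounded by a constant $m$.

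Let $\mathsf T$ be strictly block lower triangular, with blocks $\frac\eta K(\langle X^{I_\ell}_\alpha,X^{I_{\ell'}}_\beta\rangle)_{\alpha\beta}$ for $\ell'<\ell\le t$. Its blocks with $I_\ell=I_{\ell'}$ are bounded. By (8) and triangular truncation, the remaining part $\mathsf T^\times$ has norm $\prec r^{-1/2}$. It follows that
$$|d_\ell|\le e_\ell+C|(\mathsf Td)_\ell|\ \text{ for all }\ell\quad\Longrightarrow\quad\|d\|_2\le C_m\|e\|_2.\tag{10}$$
Indeed, iterating over the visits to each group gives $\|d\|_2\le C_m(\|e\|_2+\|\mathsf T^\times d\|_2)$, and the last term can be absorbed.

Apply (10) to $d_\ell=w_\ell$, with $e_\ell=C(\sigma+|y^{I_\ell}|)$. This gives $\|w\|_2\prec\sqrt{tr}$, and hence $\|L_\ell\|_F\prec\sqrt{rs}$.

*Leaving out one group.* Let $L^{-i},w^{-i}$ be the process whose weight is zero whenever $i$ is drawn. It obeys the same bounds. Given the indices, it is independent of group $i$. Therefore
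$$|\langle X^i,L_\ell^{-i}\rangle|+\|(L_\ell^{-i})^\top x_\alpha^i\|\prec\sqrt{rs}.\tag{11}$$
The difference $d=w-w^{-i}$ satisfies (10) with $e_\ell=0$ when $I_\ell\ne i$. At visits to $i$ we may take $e_\ell=C(\sigma+|y^i|+|\langle X^i,L_\ell^{-i}\rangle|)\prec\sqrt r$. Thus $\|L_\ell-L_\ell^{-i}\|_F\prec\eta\sqrt{qr}\sqrt r\asymp q^{-1/2}$.

Together with (11), this gives $|\langle X^i,L_\ell\rangle|\prec\sqrt r$ and $\|L_\ell^\top x_\alpha^i\|\prec1$. The first displayed line of the lemma follows, and Lemma B.3 gives (9).

*Coupling.* Let $\tilde L=B/\delta$, and let $\delta\tilde w$ be the SGD weights. Argue up to and including the first step at which $\|\tilde L-L\|_F>1/q$ or $\|A-A_0\|_F>\delta$. Before that step, $\|\tilde L\|_F\prec1$. Since $\|\Phi(x)\|_F\prec q$, expansion gives
$$-\varepsilon/\delta=y-\langle X,\tilde L\rangle+O_\prec(\delta q\sqrt r),\qquad\|\nabla_Bf-X\|_F+\|\nabla_Af\|_F\prec\delta q.$$
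In particular $|\tilde w_\ell|\prec\sqrt r$. The total movement of $A$ is then $\prec s\delta^2q\sqrt r$, which is polynomially smaller than $\delta$.

The accumulated feature errors in $\tilde L$ have norm $\prec s\sqrt r\,\delta q\lesssim\delta q/\sqrt r$. So $d=\tilde w-w$ satisfies (10) with $e_\ell\prec\delta q^{3/2}$. It follows that $\|d\|_2\prec\delta q^2$ and $\|\tilde L-L\|_F\prec\delta q^{3/2}r^{-1/2}$. For $\delta\le q^{-3}$, neither threshold is reached. ∎

### B.4 Control of sampled trajectories

From now on, set $D_\ell=V_\ell=0$ once $\|L_\ell\|_F>r$. By Lemma B.4 this changes the process with superpolynomially small probability. All moments are now polynomially bounded, so $\prec$ bounds pass to moments and conditional expectations.

Let $\mathbb E_\ell$ condition on the first $\ell$ indices and the groups they select. An unseen group is independent of this information. For any function $\phi$ of the next group,
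$$\mathbb E_\ell\phi=\Big(1-\frac{|\mathcal S_\ell|}n\Big)\mathbb E_{\rm fresh}\phi+\frac1n\sum_{i\in\mathcal S_\ell}\phi^i.\tag{12}$$
Each draw is a repeat with conditional probability $O(s)$, so the number of repeats is $\prec1+ts$. Define
$$\Theta_\ell=L_\ell^\top D_\ell+D_\ell^\top L_\ell+V_\ell-\Gamma^{(0)},\qquad\Theta_\ell^0=\mathbb 1\{I_\ell\notin\mathcal S_\ell\}\,(V^{I_\ell}(0)-\Gamma^{(0)}).$$
Both have Frobenius norm $\prec r$, and $\mathbb E_\ell\Theta_\ell^0=0$. Moreover,
$$L_\ell^\top L_\ell=\ell\eta\,\Gamma^{(0)}+\eta\sum_{\ell'<\ell}\Theta_{\ell'}.$$

**Lemma B.5 (Drift and fluctuations).** For $\ell\le t$,
$$\|\mathbb E_\ell D_\ell-\bar G\|_F\prec\sqrt{rs},\qquad\|\mathbb E_\ell V_\ell-\Gamma^{(0)}\|_F+\|\mathbb E_\ell\Theta_\ell\|_F\prec\sqrt r\,s,\tag{13}$$
$$\Big\|\frac1t\sum_{\ell'<\ell}\Theta^0_{\ell'}\Big\|_F\prec\frac r{\sqrt t},\qquad\Big\|\frac1t\sum_{\ell'<\ell}(\Theta_{\ell'}-\Theta_{\ell'}^0)\Big\|_F\prec r^{-c}\mathsf e,\tag{14}$$
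$$\|L_\ell^\top L_\ell-\ell\eta\Gamma^{(0)}\|_F\prec r^{-c}s,\qquad\|L_\ell^{\rm sig}-\ell\eta\bar G\|_F\prec r^{-c}\sqrt r\,s.\tag{15}$$

*Proof.* We use (12). For $D_\ell$, the fresh part is bounded by (2). The repeated part is bounded by (9), since $1/n\asymp\eta$.

For $V_\ell$, take the supremum of (4) over $\|M\|_F\le1$. The repeated part has operator norm $\prec n^{-1}\eta r(q\|\mathsf A\|^2+t)\prec s$. Finally,
$$\|L_\ell^\top\mathbb E_\ell D_\ell\|_F\le\|L_\ell^{\rm sig}\|_F\|\bar G\|+\|L_\ell\|\|\mathbb E_\ell D_\ell-\bar G\|_F\prec\sqrt r\,s.$$
This proves (13).

The first bound in (14) is Burkholder's inequality. At a fresh draw, (11) gives $\|\Theta_\ell-\Theta_\ell^0\|_F\prec r\sqrt{rs}$. At a repeat this norm is $\prec r$. The squared norms of the martingale differences $\Theta_\ell-\Theta_\ell^0-\mathbb E_\ell\Theta_\ell$ therefore sum to $O_\prec(tr^3s+r^2)$. Burkholder's inequality and (13) bound the second quantity in (14) by
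$$O_\prec\big(\sqrt{rs}\cdot r/\sqrt t+r/t+\sqrt r\,s\big)=O_\prec(r^{-c}\mathsf e).$$

The first bound in (15) follows from (14). For the second, $\|D_\ell^{\rm sig}\|_F\prec r^{3/2}$. The martingale part of $L_\ell^{\rm sig}$ is thus $\prec\sqrt r\,s\cdot r/\sqrt t$, and its drift error is $\prec s\sqrt{rs}$. ∎

The next lemma isolates the effect of repeated groups. Let $g_\ell^i$ be the sum of the weights that group $i$ received before step $\ell$.

**Lemma B.6 (Linear statistics).** For deterministic symmetric $M$ of bounded norm, uniformly in $\ell\le t$,
$$\mathbb E\langle L_\ell M,D_\ell\rangle=\ell\eta\operatorname{tr}(M\Gamma^{(1)})+\frac{\varpi_M}n\,\mathbb E\sum_{i\in\mathcal S_\ell}(g_\ell^i)^\top C_nw^i(L_\ell)+o(rs),\tag{16}$$
$$\mathbb E\operatorname{tr}M(V_\ell-\Gamma^{(0)})=\frac{\varpi_M}n\,\mathbb E\sum_{i\in\mathcal S_\ell}\big\{w^i(L_\ell)^\top C_nw^i(L_\ell)-\mathsf m\big\}+O\big((1+u)|\varpi_M|rs\big)+o(rs).\tag{17}$$
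The constant in the $O$ term does not depend on $u$.

*Proof.* In (16), the fresh part of (12) gives the first term, by (3), (9) and (15). The repeated part is $\frac\eta{nK^2}g_\ell^\top\mathsf K_Mw(L_\ell)$, with both vectors supported on $\mathcal S_\ell$. Substituting (8) costs $O_\prec(\frac\eta n\,q\sqrt r\cdot tr)=O_\prec(\sqrt r\,s)$.

In (17), the repeated part follows from (5) and (6), with the same error. The fresh part follows from (4), because (15) gives $\mathbb E(\sqrt r\|L_\ell^{\rm sig}\|_F+\|L_\ell\|_F^2)\le C(1+u)rs$. ∎

### B.5 Proof of Theorem A.1

Let $\Gamma_t=L_t^\top L_t/(t\eta)$ and $Y=\Gamma_t-\Gamma^{(0)}=\frac1t\sum_{\ell<t}\Theta_\ell$. Then
$$\Gamma_{t+1}-\Gamma_t=\frac{\Theta_t-Y}{t+1},\qquad\|Y\|_F\prec\min\{\mathsf e,r^{-c}\}.$$
Thus $\Gamma_t$ and $\Gamma_{t+1}$ are well conditioned outside an event of superpolynomially small probability. Their inverses, and derivatives evaluated at them, are set to zero when they leave a fixed neighborhood of $\Gamma^{(0)}$. This has negligible cost.

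By Lemma B.4, replacing $B/\delta$ by $L$ changes the normalized Gram matrices and the projectors by $O_\prec(1/(q\sqrt t))=o(\eta)$ in Frobenius norm. It changes the risk by $O_\prec(q^{-3/2})=o(r\eta)$. The movement of $A$ has a smaller effect. It therefore suffices to treat the first-order response.

**Effective rank.** Put $F(\Gamma)=r^{-1}\operatorname{erank}(\Gamma^{1/2}A_0)$, so that $F(\Gamma_t)=r^{-1}\operatorname{erank}(L_tA_0)$. With $N=(A_0A_0^\top)^{1/2}\Gamma(A_0A_0^\top)^{1/2}$,
$$F=\frac{\operatorname{tr}N}r\exp\Big(-\frac{\operatorname{tr}N\log N}{\operatorname{tr}N}\Big).$$
The second derivative of $\operatorname{tr}N\log N$ in direction $H$ is $\int_0^\infty\operatorname{tr}[((N+z)^{-1}H)^2]\,dz\asymp\|H\|_F^2$. Near $\Gamma^{(0)}$, the chain rule shows that $r\nabla F$ has bounded operator norm, and that the second and third derivatives of $F$ are $O(1/r)$ as forms on Frobenius space. It also gives
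$$\mathsf Q[H]:=\nabla^2F(\Gamma^{(0)})[H,H]\le-c\|H\|_F^2/r+C\|H\|_*^2/r^2.$$

Define $\kappa$ by $\mathbb E\mathsf Q[V(0)-\Gamma^{(0)}]=-2\kappa r$. We have $\mathbb E\|V(0)\|_*^2\le Cr^2$. Since $D(0)^{\rm nuis}$ has rank at most $K$,
$$\mathbb E\|V(0)\|_F^2\ge K^{-1}\big(\eta\,\mathbb E\|D(0)^{\rm nuis}\|_F^2\big)^2\ge cr^2.$$
As $\|\Gamma^{(0)}\|_F^2=O(r)$, it follows that $\kappa$ lies between two positive constants.

Let $M=r\nabla F(\Gamma^{(0)})$. Scale invariance of $F$ gives $\operatorname{tr}M\Gamma^{(0)}=0$, so $\varpi_M=O(r^{-1/2})$ by (5). All terms of Lemma B.6 containing $\varpi_M$ are then $o(rs)$. Hence $\mathbb E\operatorname{tr}M\Theta_\ell=2\ell\eta\operatorname{tr}M\Gamma^{(1)}+o(rs)$, and
$$\mathbb E\operatorname{tr}M(\Theta_t-Y)=s\operatorname{tr}M\Gamma^{(1)}+o(rs).$$

Martingale orthogonality and (14) give
$$\mathbb E\mathsf Q[Y]=-2\kappa r/t+o(\mathsf e^2/r).$$
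Also $\mathbb E\|\Theta_t-Y-\Theta_t^0\|_F^2\le r^{o(1)}(r^3s+1)=o(t\mathsf e^2)$, so
$$\mathbb E\mathsf Q[\Theta_t-Y]=-2\kappa r+o(t\mathsf e^2/r).$$

Expand $F$ about $\Gamma_t$, and then expand its derivatives about $\Gamma^{(0)}$. This yields
$$\mathbb E[F(\Gamma_{t+1})-F(\Gamma_t)]=\frac{r^{-1}\mathbb E\operatorname{tr}M(\Theta_t-Y)-\mathbb E\mathsf Q[Y]}{t+1}+\frac{\mathbb E\mathsf Q[\Theta_t-Y]}{2(t+1)^2}+o\Big(\frac{\mathsf e^2}{rt}\Big).$$
In the linear term we apply $\mathbb E_t$ first. Its error is then at most $C(\|Y\|_F\|\mathbb E_t\Theta_t\|_F+\|Y\|_F^3)/(rt)$. The error in the quadratic term is $O_\prec(r^{1-c}/t^2)$.

The right side equals
$$\eta\,r^{-1}\operatorname{tr}M\Gamma^{(1)}+\kappa r/t^2+o(\eta+r/t^2).$$
Replacing $\Gamma^{(0)}$ by $\tau u\nu S$ in $M$ changes $r^{-1}\operatorname{tr}M\Gamma^{(1)}$ by $o(1)$. Direct differentiation gives
$$\nabla F(\lambda S)[S^{1/2}HS^{1/2}]=-\lambda^{-1}F(S)\,\mathcal C_T(H).$$
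Since $\mathcal C_T(I)=0$, (7) and Fact 1 show that
$$r^{-1}\operatorname{tr}M\Gamma^{(1)}\to2e_H\big(\vartheta_n\omega_2-\overline{\vartheta^2}\omega_1/(u\nu)\big)$$
in probability. This coefficient is bounded, so we may average over $(A_0,Z)$. Taking $\kappa_r$ to be the average of $\kappa$ proves part 1.

**Rotation.** Since $(I-P_t)L_{t+1}=\eta(I-P_t)D_t$,
$$\operatorname{rot}_t=\frac{\eta\operatorname{tr}\{\Gamma_{t+1}^{-1}D_t^\top(I-P_t)D_t\}}{r(t+1)}.$$
Both $\|L_t^\top D_t\|_F$ and $\|V_t\|_F$ are $\prec r$. Dropping $P_t$ and replacing $\Gamma_{t+1}$ by $\Gamma_t$ therefore costs $O_\prec(r/t^2)$, which is $o(\eta)$ in the present range. In this range, (14) also gives $\|Y\|_F\prec r^{-c}\sqrt{rs}$.

Put $M=(\Gamma^{(0)})^{-1}$ and write $\operatorname{tr}\Gamma_t^{-1}\mathbb E_tV_t=r+\operatorname{tr}\Gamma_t^{-1}(\mathbb E_tV_t-\Gamma_t)$. By (13), replacing the last inverse by $M$ costs $o(rs)$. Hence
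$$\mathbb E\operatorname{rot}_t=\frac1{t+1}+\frac{\mathbb E\operatorname{tr}M(V_t-\Gamma^{(0)}-Y)}{r(t+1)}+o(\eta).\tag{18}$$

For the rest of this part, constants are independent of $u\le1$, and $r$ is large depending on $u$. By (5), $\varpi_M\mathsf m=r+o(r)$, so $\varpi_M=O(1)$. By (8) and (15), with overwhelming probability,
$$\sum_{i\in\mathcal S_\ell}|w^i(L_\ell)-w^i(0)|^2\le C\|\mathsf K_I\|\|L_\ell\|_F^2\le Cu^2rt.$$
By (11) and the bound on the number of repeats,
$$\sum_{i\in\mathcal S_\ell}|g_\ell^i-w^i(0)|^2\prec t+(1+ts)r\lesssim t.$$
Cauchy–Schwarz now lets us replace every weight in the sums of (16) and (17) by $w^i(0)$, at cost $O(urt/n)=O(rs)$. Since $\mathbb E|\mathcal S_\ell|=\ell+o(t)$,
$$\mathbb E\operatorname{tr}M(V_\ell-\Gamma^{(0)})=O(rs),\qquad\mathbb E\operatorname{tr}MY=s\operatorname{tr}M\Gamma^{(1)}+rt/n+O(rs).$$
Finally, (7) gives $r^{-1}\operatorname{tr}M\Gamma^{(1)}\to2\mu_1\Lambda/u-2\vartheta_n\gamma_k\mu_1$ in probability. Substituting into (18) and averaging proves part 2.

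**Risk.** The first-order risk is $\frac12\|E-\mathcal P(L)\|_F^2$, where $\mathcal P(L)=UL^\top+LU^\top$. Its increment is exactly
$$-\eta\langle2EU,D_t\rangle+\eta\langle\mathcal P(L_t),\mathcal P(D_t)\rangle+\eta\operatorname{tr}SV_t+\eta^2\operatorname{tr}[(U^\top D_t)^2].$$
The second term has conditional mean $O_\prec(\eta\sqrt r)$, and the fourth is $O_\prec(\eta^2r^3)$. By (13), the expected increment is
$$\eta\{\operatorname{tr}S\Gamma^{(0)}-\langle2EU,\bar G\rangle+o(r)\}.$$
Lemma B.2 and Fact 1 give, in probability,
$$\tfrac1r\operatorname{tr}S\Gamma^{(0)}\to\tau u\nu\gamma_k\mu_1^2(v+\gamma_k),\qquad\tfrac1r\langle2EU,\bar G\rangle\to2\tau\gamma_k\mu_1^2(v\bar\vartheta+f\vartheta_a).$$
Both quantities are bounded, so averaging proves part 3. ∎

### B.6 Standard tools

**Hanson–Wright and Gaussian norms [11].** If $x$ has independent, centered, unit-variance, uniformly sub-Gaussian entries, then
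$$\mathbb P(|x^\top Mx-\operatorname{tr}M|>z)\le2\exp\big(-c\min\{z^2/\|M\|_F^2,\ z/\|M\|\}\big).$$
An $m\times m'$ standard Gaussian matrix has norm at most $C(\sqrt m+\sqrt{m'}+z)$ with probability at least $1-2e^{-z^2}$.

**Matrix Bernstein [10].** For independent centered symmetric $d\times d$ matrices with $\|H_l\|\le b$ and $\|\sum\mathbb EH_l^2\|\le\varsigma^2$,
$$\mathbb P\big(\|\textstyle\sum H_l\|>z\big)\le2d\exp\big(-z^2/(2\varsigma^2+2bz/3)\big).$$

**Burkholder's inequality.** For martingale differences in a Hilbert space and $p\ge2$,
$$\big\|\textstyle\sum d_\ell\big\|_{L^p}\le C_p\big\|(\sum\|d_\ell\|^2)^{1/2}\big\|_{L^p}.$$

**Triangular truncation.** The strictly lower part of an $m\times m$ block matrix has norm at most $\lceil\log_2m\rceil$ times that of the matrix. To see this, split the triangle into dyadic levels of rectangles, with disjoint rows and columns within each level.
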